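\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Vapnik-Chervonenkis Dimension of Axis-Parallel Splits and Sparse Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classifiers in high dimension are often built from rules that read only a few of the $d$ coordinates. Gey computed the Vapnik-Chervonenkis dimension (VC dimension) for one threshold on one coordinate: it equals $\log_2 d+\frac12\log_2\log_2 d+O(1)$.\\
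We extend this result in two directions. For an arbitrary VC class of rules applied to one coordinate, we determine the VC dimension up to an additive constant. For half-spaces involving $s$ coordinates, we show that it is $sL+s\log_2L+O(s+\log_2L)$, where $L=\log_2(2d/s)$, uniformly in $s$ and $d$. For those passing through the origin, it is $sL+(s-1)\log_2L+O(s)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Since the work of Vapnik and Chervonenkis \cite{VC71}, the VC dimension has been the standard distribution-free measure of the richness of a set of classifiers. If $\hat f$ minimizes the empirical error over a set $F$ of VC dimension $V$, on $n$ independent copies of a labelled observation $(X,Y)$, then
$$\E\left[\Prob\big(\hat f(X)\neq Y\big)\right]-\inf_{f\in F}\Prob\big(f(X)\neq Y\big)\leq C\sqrt{\frac Vn}$$
for an absolute constant $C$ (see \cite{DGL96}).

When $X$ has many coordinates, one favours rules that select very few of them, such as the cuts used by CART \cite{Brei84}. For the set $\cA_d$ of axis-parallel cuts $\{x\in\R^d\,;\ x^i\leq a\}$, Gey \cite{Gey} obtained
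\begin{equation}\label{eq:gey}
VC(\cA_d)=\max\left\{n\,;\ \binom{n}{\lfloor n/2\rfloor}\leq d\right\},
\end{equation}
which is $\log d+\frac12\log\log d+O(1)$. Here and below, $\log$ is the logarithm in base $2$. Leboeuf, LeBlanc and Marchand \cite{LLM20} showed that allowing both orientations of the cut replaces $d$ by $2d$ in \eqref{eq:gey}. For richer rules, the usual estimates only give the order of magnitude. If the threshold is replaced by a class of VC dimension $V$, a union bound gives $O(V+\log d)$; see for instance \cite[Lemma 2]{ALL26}. For half-spaces through the origin involving $s$ coordinates, Abramovich and Grinshtein \cite[Lemma 1]{AG19} place the VC dimension between $s\log(2d/s)$ and $2s\log(ed/s)$; see also \cite{AV19}.

We treat both situations. Theorem \ref{th:general} shows that a formula of the type \eqref{eq:gey} holds, up to an additive constant, for every nontrivial VC class of rules on one coordinate. Theorem \ref{th:sparse} gives the second-order term for half-spaces involving $s$ coordinates, with an error $O(s)$ if they pass through the origin or if $s\geq\log\log d$. It also shows that, for each $s\geq2$, the natural guess $s\log d+(s-\frac12)\log\log d$ falls short of the VC dimension of affine half-spaces by an unbounded amount.

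The upper bounds are standard counting arguments, and our contribution lies in the lower bounds. In both theorems, a random construction realizes most labellings, and a recursion then realizes all of them at the cost of a constant factor in $d$. This recursion is adapted from the constructions of covering codes in \cite{CEK02,KSV03}.

\section{Reminder about VC Dimension and Traces}

We write $[n]=\{1,\ldots,n\}$.

\begin{definition}[{\bf Traces and VC Dimension}]
Let $\cA$ be a set of subsets of $\X$, and let $x=(x_1,\ldots,x_n)\in\X^n$, repetitions being allowed. The \emph{trace} of $A\in\cA$ on $x$ is $\{j\in[n]\,;\ x_j\in A\}$, and $\cA(x)$ denotes the family of all these traces. We say that $x$ is \emph{shattered} if $\cA(x)=2^{[n]}$. The supremum of the lengths of shattered tuples is $VC(\cA)$.
\end{definition}

For example, the traces of the cuts along one coordinate form a chain, and every maximal chain arises in this way. So \eqref{eq:gey} expresses the fact that $2^{[n]}$ is a union of $\binom n{\lfloor n/2\rfloor}$ chains and no fewer \cite{BTK51}.

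We shall use three classical facts. In the first two, $\cF\subset2^{[n]}$ has VC dimension at most $V$.
\begin{enumerate}[(F1)]
\item $|\cF|\leq\sum_{i\leq V}\binom ni$, which is at most $n^V+1$ \cite{Sauer}.
\item At most $V|\cF|$ unordered pairs of members of $\cF$ differ in exactly one element \cite{HLW94}.
\item If $g$ is a fixed real function and $f$ ranges over a vector space of functions of dimension $p$, the sets $\{g+f\leq0\}$ have VC dimension at most $p$ \cite{WD81}.
\end{enumerate}

\section{VC Dimension of axis-parallel splits of any shape}

Let $\cC$ be a set of subsets of some space $\X$. The corresponding axis-parallel splits of $\X^d$ are
$$\cC_d=\left\{\{x\in\X^d\,;\ x^i\in C\}\,;\ i\in[d],\ C\in\cC\right\}.$$
For $K\subset\{0,\ldots,n\}$, let $\Psi_K(n)$ be the maximum, over $x\in\X^n$, of the number of members of $\cC(x)$ whose size belongs to $K$. Call $S\subset[n]$ \emph{balanced} if $\big||S|-n/2\big|\leq\sqrt n$, and write $\Psi(n)$ for $\Psi_K(n)$ when $K$ is the set of balanced sizes. The next theorem gives an implicit formula for $VC(\cC_d)$, followed by an explicit one.

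\begin{theorem}\label{th:general}
Let $V\geq1$ be an integer. Suppose that $VC(\cC)\leq V$ and that $\cC$ contains a set other than $\emptyset$ and $\X$. Let
$$n^*(d)=\max\left\{n\,;\ \sum_{k\in K}\binom nk\leq d\,\Psi_K(n)\ \text{ for all }K\subset\{0,\ldots,n\}\right\}.$$
There are an absolute constant $c$ and a number $d_0(V)$ such that, for all $d\geq d_0(V)$,
$$n^*(d)-2\log V-c\leq VC(\cC_d)\leq n^*(d).$$
Moreover, with $\rho(d)=\log d+\log\Psi(\lfloor\log d\rfloor)$,
$$\rho(d)-2\log V-c\leq VC(\cC_d)\leq\rho(d)+c.$$
\end{theorem}

\noindent{\bf Remark}: For the half-lines $]-\infty,a]$ we have $\Psi_K(n)=|K|$, so $n^*(d)$ is exactly the right-hand side of \eqref{eq:gey}. For half-lines of both orientations, it is exactly the formula of \cite{LLM20}.

\medskip
As a further example, let $\cC$ consist of the subsets of $\R$ whose indicator changes value at most $r$ times, with $r\geq1$ fixed. On sorted points, the traces are binary words with at most $r$ changes. Once the other changes are placed, balance leaves $O(\sqrt n)$ positions for the last one. For large $n$, it leaves at least $\sqrt n$ positions if the others lie in the first quarter. So $\Psi(n)$ is of order $n^{r-1/2}$, and splits with $r$ thresholds have VC dimension
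$$\log d+\left(r-\tfrac12\right)\log\log d+O_r(1).$$
The same count gives $\log d+\frac32\log\log d+O(1)$ for the slabs $\{a\leq x^i\leq b\}$.

\begin{proof}
If $n$ points are shattered, each subset with size in $K$ is a trace along one of the $d$ coordinates. Hence $VC(\cC_d)\leq n^*(d)$. It remains to prove that $n^*(d)\leq\rho(d)+O(1)$ and $VC(\cC_d)\geq\rho(d)-2\log V-O(1)$. In this proof, ``large'' means larger than a bound depending only on $V$. Note that $1\leq\Psi(n)\leq n^V+1$.

\medskip\noindent\emph{Step 1: anchored families.}
Call $\cF\subset2^{[m]}$ \emph{anchored} if there are $x\in\X^m$ and $u,v\in\X$ such that every member of $\cF$ is the trace on $x$ of some $C\in\cC$ with $u\in C$ and $v\notin C$. An anchored family has VC dimension at most $V$. It remains anchored if we take a subfamily, permute the ground set, or restrict to a subset of the ground set.

It can also be \emph{padded}: if we add new elements to the ground set and fix a set $T$ of new elements, then $\{S\cup T\,;\ S\in\cF\}$ is anchored. Indeed, take $x_j=u$ for $j\in T$ and $x_j=v$ for the other new elements.

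Let $\tau(m)$ be the least number of anchored families with union $2^{[m]}$. Since $\cC$ contains a nontrivial set, every family with one member is anchored, so $\tau(m)\leq2^m$. Using one coordinate per family, we see that
\begin{equation}\label{eq:tau}
\tau(n)\leq d\ \Longrightarrow\ VC(\cC_d)\geq n.
\end{equation}

For $n\geq20$, a balanced set satisfies $|S|(n-|S|)\geq n^2/5$. Take $x$ attaining $\Psi(n)$ and average over the $n^2$ choices $(u,v)=(x_i,x_j)$. This gives an anchored family of at least $\Psi(n)/5$ balanced subsets of $[n]$.

Consider such a family on $[m]$, with $20\leq m\leq n$, and pad it to $[n]$. The members of size at least $m/2$ stay balanced if $|T|=\lfloor(n-m)/2\rfloor$, and the others do if $|T|=\lceil(n-m)/2\rceil$. Thus
\begin{equation}\label{eq:mono}
\Psi(n)\geq\Psi(m)/10\qquad(20\leq m\leq n).
\end{equation}

In Steps 2 to 4 we fix a large $n$ and an anchored family $\cF$ of at least $\Psi(n)/5$ balanced subsets of $[n]$. We put
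$$f(m)=(m/n)^{2V}\Psi(n),\qquad A=\ln4+2V\ln(8V).$$

\medskip\noindent\emph{Step 2: passing to fewer points.}
Let $\sqrt n/2\leq m\leq n$, and put $r=\lceil m^{2/3}\rceil$, $k=m-r$ and $q=(m/n)^V$. We use random sampling in the spirit of \cite{CS89}. Delete elements of $[n]$ one at a time, uniformly at random, until a set $I$ of $k$ elements remains. Deleting an element merges exactly the pairs of members that differ only in this element. By (F2), a deletion among $j$ elements keeps on average a fraction at least $1-V/j$ of the members. So the expected number of distinct sets $S\cap I$, $S\in\cF$, is at least
$$|\cF|\prod_{j=k+1}^n\Big(1-\frac Vj\Big)=|\cF|\frac{\binom kV}{\binom nV}\geq|\cF|\Big(\frac{k-V}n\Big)^V\geq\frac q2|\cF|.$$

For $S\in\cF$, the mean of $|S\cap I|$ is within $k/\sqrt n\leq\sqrt m$ of $k/2$. Define $z>0$ by $2e^{-2z^2}=q/4$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, $|S\cap I|$ is farther than $(z+1)\sqrt m$ from $k/2$ with probability at most $q/4$. Hence, for some $I$, at least $q|\cF|/4$ distinct sets $S\cap I$ have size within $(z+1)\sqrt m$ of $k/2$.

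This range of sizes splits into at most $2z+3\leq6/q$ intervals of length at most $\sqrt m$. Also $(z+1)\sqrt m\leq r/4$, because $z=O(\sqrt{V\log m})$ and $m$ is large. We thus obtain an anchored family $\cG$ on $[k]$ with
$$|\cG|\geq q^2|\cF|/24\geq f(m)/120,$$
all of whose sizes lie in an interval $J\subset[k/2-r/4,\,k/2+r/4]$ of length at most $\sqrt m$.

For $0\leq t\leq r$, let $\cG_t$ be the anchored family on $[m]$ obtained by padding $\cG$ with $t$ of the $r$ new elements. For some $t$ the centre of $J+t$ is within $1/2$ of $m/2$, and then all members of $\cG_t$ are balanced. So $\Psi(m)\geq f(m)/120$. Since $(1-\frac1{4V})^{2V}\geq\frac12$, this and \eqref{eq:mono} give
\begin{equation}\label{eq:reg}
\frac1{240}\leq\frac{\Psi(m)}{\Psi(n)}\leq10\qquad\text{for $n$ large and }\Big(1-\frac1{4V}\Big)n\leq m\leq n.
\end{equation}

\medskip\noindent\emph{Step 3: covering most subsets.}
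We keep the same $m$, and show that at most $480A\,2^m/f(m)$ anchored families cover all subsets of $[m]$ except a fraction at most $2e^{-A}$.

Let $\beta_t$ be the maximum of $\binom mp$ over the integers $p\in J+t$. For each $t$, take $\lceil A\beta_t/|\cG|\rceil$ images of $\cG_t$ under uniform random permutations of $[m]$, all independent. Let $g_i$ be the number of members of $\cG$ of size $i$, and let $S\subset[m]$ have size $p$ with $|p-m/2|\leq r/4$. A random image of $\cG_t$ contains $S$ with probability $g_{p-t}/\binom mp\geq g_{p-t}/\beta_t$. Every integer of $J$ has the form $p-t$ with $0\leq t\leq r$. So $S$ is missed with probability at most
$$\exp\Big(-A\sum_{t=0}^r g_{p-t}/|\cG|\Big)=e^{-A}.$$
By Chebyshev's inequality, the subsets of other sizes form a fraction at most $4m/r^2\leq e^{-A}$. Some choice of the permutations therefore misses a fraction at most $2e^{-A}$.

We now count the families. At most $\sqrt m+1$ values of $t$ satisfy $\lfloor m/2\rfloor\in J+t$, and $\beta_t\leq2^m/\sqrt m$ always holds. For the other values, $\beta_t$ is attained at the integer of $J+t$ closest to $\lfloor m/2\rfloor$, and these integers are distinct. Hence $\sum_t\beta_t\leq3\cdot2^m$. As $|\cG|\leq m^V+1$, the number of families is at most
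$$3A\,2^m/|\cG|+r+1\leq4A\,2^m/|\cG|\leq480A\,2^m/f(m).$$

\medskip\noindent\emph{Step 4: covering all subsets.}
Let $\kappa=1920A$. We prove by induction on $m\in[n]$ that $\tau(m)\leq\kappa2^m/f(m)$. If $m\leq\sqrt n$, then $f(m)\leq2$, and the claim follows from $\tau(m)\leq2^m$.

Otherwise, split $[m]$ into two blocks of sizes $m_1=m-m_2$ and $m_2=\lfloor m/(4V)\rfloor$. Then $m_1\geq\sqrt n/2$, $f(m_1)\geq f(m)/2$ and $f(m_2)\geq(8V)^{-2V}f(m)$. Apply Step 3 to the first block, and pad each of its families with each subset of the second block. Then, for each uncovered subset $T$ of the first block, take $\tau(m_2)$ families covering the second block and pad them with $T$. All subsets of $[m]$ are now covered, so
\begin{align*}
\tau(m)&\leq\frac{480A\,2^m}{f(m_1)}+2e^{-A}2^{m_1}\tau(m_2)\\
&\leq\left(960A+2e^{-A}(8V)^{2V}\kappa\right)\frac{2^m}{f(m)}=\kappa\frac{2^m}{f(m)}.
\end{align*}
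In particular, $\tau(n)\leq\kappa2^n/\Psi(n)$ for every large $n$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $d$ be large and $\ell=\lfloor\log d\rfloor$, so that $\rho(d)=\ell+O(V\log\ell)$. Take $n=\lfloor\rho(d)-\log(240\kappa)\rfloor$. The ratio $n/\ell$ tends to $1$, so \eqref{eq:reg} gives $\Psi(n)\geq\Psi(\ell)/240$. Then $\tau(n)\leq240\kappa2^n/\Psi(\ell)\leq d$. Since $\kappa=O(V^2)$, \eqref{eq:tau} yields $VC(\cC_d)\geq\rho(d)-2\log V-O(1)$.

Finally, let $n=n^*(d)$. More than half of the subsets of $[n]$ are balanced, so $2^{n-1}\leq d\Psi(n)\leq d(n^V+1)$, and $n\leq(1+o(1))\ell$. If $n\leq\ell$, then $n\leq\rho(d)$. Otherwise \eqref{eq:reg} gives $\Psi(n)\leq240\Psi(\ell)$, and so $n\leq\rho(d)+\log480$.
\end{proof}

\section{VC Dimension of sparse cuts}

We now let the frontier of a half-space be parallel to at least $d-s$ axes, rather than to $d-1$ of them.

\begin{theorem}\label{th:sparse}
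Let $\cH_{d,s}$ consist of the sets $\{x\in\R^d\,;\ \langle w,x\rangle\leq a\}$, where $a\in\R$ and $w$ has at most $s$ nonzero coordinates. Let $\cH^0_{d,s}$ consist of those with $a=0$. There is an absolute constant $c$ such that, for all $1\leq s\leq d$ and with $L=\log(2d/s)$,
\begin{align}
sL+(s-1)\log L-cs&\leq VC(\cH^0_{d,s})\leq sL+(s-1)\log L+7s,\label{eq:lin}\\
sL+(s-\tfrac12)\log L-cs&\leq VC(\cH_{d,s})\leq sL+s\log L+7s.\label{eq:aff}
\end{align}
Moreover, if $s\geq2$, then
\begin{equation}\label{eq:excess}
VC(\cH_{d,s})\geq sL+(s-\tfrac12)\log L+\sqrt{\tfrac12\log L}-cs.
\end{equation}
\end{theorem}

\noindent{\bf Remark}: The lower bounds only use vectors $w\neq0$ with nonnegative coordinates. For $s=1$, the half-spaces of this kind are exactly the cuts of $\cA_d$.

\medskip
By \eqref{eq:gey} and its two-sided version, the lower bound in \eqref{eq:aff} is sharp for $s=1$. Inequality \eqref{eq:excess} shows that it is sharp for no other fixed $s$. The two sides of \eqref{eq:aff} differ by $O(s)$ when $s\geq\log L$. For smaller $s\geq2$ there remains a further gap of at most $\frac12\log L$, which we do not close. It is connected with the halving line problem, from which the square root in \eqref{eq:excess} comes.

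Theorem \ref{th:general} does not apply here, because the $\binom ds$ projections of a sample cannot be chosen independently. We first solve the problem for two coordinates (Lemmas \ref{lem:halving} to \ref{lem:two}), and then link $s-1$ copies of the solution. The first lemma is a variant of the construction of T\'oth \cite{Toth}, as simplified by Nivasch \cite{Niv}. We include a proof because we need small integer abscissae.

\begin{lemma}\label{lem:halving}
For every $k\geq1$, there are an integer $b$ and $M$ points of the plane, with $2\leq M\leq3\cdot2^{k^2}$ and with abscissae in $\{0,\ldots,2^k\}$, such that at least $2^kM/3$ non-vertical lines contain exactly two of the points and have exactly $b$ of them strictly below.
\end{lemma}

\begin{proof}
Let $a=2^k$. For $i=0,\ldots,k$, we build a point set $P_i$ and a set of $(2a)^i$ \emph{edges}. An edge is a segment joining two points of $P_i$ whose abscissae differ by $2^{k-i}$. Its \emph{nodes} are its points of integer abscissa other than its ends. We maintain two properties, with numbers $b_i$ and $b_i'$ that do not depend on the edge $e$.
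\begin{enumerate}[(i)]
\item The line of $e$ contains exactly two points of $P_i$ and has exactly $b_i$ of them below.
\item If $i<k$, the nodes of any other edge are all strictly above or all strictly below the line of $e$. They are below for exactly $b_i'$ edges.
\end{enumerate}
Start with the points $(0,0)$ and $(2^k,0)$, joined by an edge. Given stage $i<k$ and a small $\varepsilon>0$, replace each point $(y,z)$ by the $a$ copies $\big(y,z+\varepsilon(j-\frac{a+1}2)\big)$, $j\in[a]$. For each edge $e$, add a \emph{pivot} at distance $\varepsilon/4$ below its midpoint. Replace $e$ by $2a$ \emph{children}, which join the pivot to the copies of the two ends. The old points and the midpoints are pairwise distinct by (i) and (ii), so the new points are distinct.

The slopes of the children differ from that of $e$ by $\varepsilon2^{i+1-k}(j-\frac{a+1}2\pm\frac14)$, $j\in[a]$, with sign $-$ for children on the left of the pivot and $+$ for those on the right. In order of slope, they therefore alternate left, right, \dots, left, right. Consider the line of the child of rank $2j-1$ or $2j$. Apart from the pivot, the siblings below it are the $j-1$ right ones of smaller slope and the $a-j$ left ones of larger slope. This makes $a-1$ in all cases, and the other siblings are above.

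As $\varepsilon\to0$, this line tends to the line of $e$. For another edge $e'$, the pivot of $e'$ and the nodes of its children tend to nodes of $e'$. Hence, for small $\varepsilon$, properties (i) and (ii) hold at stage $i+1$ with
$$b_{i+1}=ab_i+b_i'+a-1,\qquad b_{i+1}'=2ab_i'+a-1.$$
Finally $|P_{i+1}|=a|P_i|+(2a)^i$, so $M=|P_k|=a^k(2+\sum_{i<k}2^i/a)\leq3a^k$. There are $2^ka^k\geq2^kM/3$ edges at stage $k$.
\end{proof}

A \emph{rule} is a function $h(x,y)=\sign(x+\theta y-a)$ with $\theta>0$. We handle two cases together:
\begin{itemize}
\item the \emph{linear} case, where we impose $a=0$ and put $\psi(n)=n$;
\item the \emph{affine} case, where $a$ is free and we put $\psi(n)=n^{3/2}\,2^{\sqrt{(\log n)/2}}$.
\end{itemize}

\begin{lemma}\label{lem:design}
In each case, there is an absolute constant $c_0$ with the following property. For all large $n$, there are independent real random variables $X,Y$ and a finite family $H$ of at least $\psi(n)/c_0$ rules such that each $h\in H$, viewed as the random variable $h(X,Y)$, takes values in $\{-1,1\}$ and satisfies:
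\begin{enumerate}[(a)]
\item $|\Prob(h=1)-1/2|\leq1/\sqrt n$;
\item $\E\big[\Prob(h=\omega\mid X)^2\big]\leq0.35$ and $\E\big[\Prob(h=\omega\mid Y)^2\big]\leq0.35$ for $\omega=\pm1$;
\item $\sum_{h'\in H}\exp\big(-n\Prob(h\neq h')/3\big)\leq c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi,\eta$ be uniform signs and let $I$ be uniform on $[N]$, all independent. The integer $N$ is specified below. Let $t$ range over the integers of $[0.61N,0.62N]$. Put $h_t^*=\xi$ if $I>t$, and $h_t^*=\eta$ otherwise. Then
\begin{equation}\label{eq:star}
\begin{split}
\E\big[\Prob(h_t^*=\omega\mid\xi,I)^2\big]&=\tfrac14(2-t/N)<0.348,\\
\E\big[\Prob(h_t^*=\omega\mid\eta)^2\big]&=\tfrac14\big(1+(t/N)^2\big)<0.348.
\end{split}
\end{equation}

\noindent\emph{Linear case.} Take $N=n$, $X=\xi I$, $Y=\eta$, and the rules $\sign(x+(t+\frac12)y)$. Their values are exactly the $h^*_t$. We have $\Prob(h_t^*=1)=1/2$ and $\Prob(h^*_t\neq h^*_{t'})=|t-t'|/(2n)$. With \eqref{eq:star}, this gives (a), (b) and (c).

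\medskip\noindent\emph{Affine case.} We place flattened copies of the configuration of Lemma \ref{lem:halving} on many rays, balanced by points on the opposite side of the origin. Such copies are also used in \cite{KT20}; here they must in addition form a Cartesian product.

Apply Lemma \ref{lem:halving} with $k=\lfloor\sqrt{(\log n)/2}\rfloor-2$, so that $M\leq2^{-4k}\sqrt n$. Put $N=\lceil\sqrt n/M\rceil$, $T=\lceil\sqrt n\rceil$ and $Q=3TM$. Then $N\geq2^{4k}$ and $3n\leq NQ\leq12n$.

Replace each point $(y,z)$ by the cluster $(y,z+\delta j)$, $j\in[3T]$, and call the new points $(y_q,z_q)$, $q\in[Q]$. Replace each line of Lemma \ref{lem:halving}, through $(y,z)$ and $(y',z')$ say, by the $T^2$ lines through
$$\big(y,z+\delta(j+\tfrac12)\big)\quad\text{and}\quad\big(y',z'+\delta(j'+\tfrac12)\big),\qquad T<j,j'\leq2T.$$
For small $\delta>0$, a new line contains none of the points and has $3Tb+j+j'$ of them below. Two new lines coming from the same old line, with indices $(j_1,j_1')$ and $(j_2,j_2')$, disagree on $|j_1-j_2|+|j_1'-j_2'|$ points. Two new lines coming from different old lines disagree on at least $T$ points, since one of them splits a cluster that the other does not.

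Since $(g^y-1)/(g-1)\to y$ as $g\to1$, we can fix $g>1$ with the following property. For each new line $\ell$, there are reals $\alpha_\ell,\beta_\ell$ such that $\alpha_\ell g^{y_q}+\beta_\ell-z_q$ is positive if the point $q$ is below $\ell$, and negative otherwise.

Put $\gamma_q=-1/2$ for $3Tb$ of the indices $q$, and $\gamma_q=1/2$ for the others. Now let $q$ be uniform on $[Q]$ and independent of $(\xi,\eta,I)$. For a small $\varepsilon>0$, define
$$X=\xi g^I,\qquad Y=\begin{cases}-(g^{y_q}+\varepsilon z_q)&\text{if }\eta=-1,\\ g^{y_q+\gamma_q}&\text{if }\eta=1,\end{cases}$$
and let $H$ consist of the rules
$$h_{t,\ell}(x,y)=\sign\big(g^{-t}x+(1-\varepsilon\alpha_\ell)y+\varepsilon\beta_\ell\big).$$
Their number is at least $(0.01N-1)T^2\,2^kM/3$, which is at least a constant times $\psi(n)$. It is also bounded by a polynomial in $n$.

When $(\xi,\eta)=(1,-1)$, the argument of the sign equals
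$$g^{I-t}-g^{y_q}+\varepsilon(\alpha_\ell g^{y_q}+\beta_\ell-z_q)+O(\varepsilon^2).$$
So, if $\varepsilon$ is small enough, $h=h_{t,\ell}(X,Y)$ never vanishes, and:
\begin{itemize}
\item if $\xi=\eta$, then $h=\xi$;
\item if $(\xi,\eta)=(1,-1)$, then $h=1$ exactly when $I>t+y_q$, or when $I=t+y_q$ and $q$ is below $\ell$;
\item if $(\xi,\eta)=(-1,1)$, then $h=1$ exactly when $I<t+y_q+\gamma_q$.
\end{itemize}
For large $n$ we have $1\leq t+y_q\leq N$. The numbers of pairs $(I,q)$ giving $h=1$ in the last two items are then
$$\sum_q(N-t-y_q)+3Tb+j+j'\qquad\text{and}\qquad\sum_q(t+y_q)-3Tb.$$
Hence $\Prob(h=1)=\frac12+\frac{j+j'}{4NQ}$. The last term is at most $1/(3MN)\leq1/\sqrt n$, which proves (a).

Next, $h=h_t^*$ unless $t\leq I\leq t+2^k$, an event of probability $o(1)$. Replacing $h_t^*$ by $h$ changes the quantities in (b) by at most twice this probability. Since $X$ determines $(\xi,I)$ and $Y$ determines $\eta$, (b) follows from \eqref{eq:star}.

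Finally, each outcome $(\xi,\eta,I,q)$ has probability at least $1/(48n)$. Two rules with the same $t$ differ on as many outcomes as there are points on which their lines disagree. By the third item, two rules with different $t$ differ on at least $Q\geq T$ outcomes. So the sum in (c) is at most
$$\sum_{(j,j')\in\mathbb Z^2}e^{-(|j|+|j'|)/144}+|H|e^{-T/144}=O(1).\qedhere$$
\end{proof}

For $u,v\in\R^n$, write $h(u,v)=(h(u_j,v_j))_{j\in[n]}$. A pair $(U,W)$ of finite subsets of $\R^n$ \emph{produces} $\sigma\in\{-1,1\}^n$ if $\sigma=h(u,v)$ for some $u\in U$, some $v\in W$ and some rule $h$. The \emph{size} of the pair is $\max(|U|,|W|)$. Let $D(n)$ be the least size of a pair producing all of $\{-1,1\}^n$. It is finite, as $U=\{-1,1\}^n$ and $W=\{0\}$ show.

\begin{lemma}\label{lem:two}
In both the linear and the affine case, $D(n)=O\big(\sqrt{2^n/\psi(n)}\big)$.
\end{lemma}

\begin{proof}
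\emph{Step 1: most sign vectors.} We show that, for some constant $B$ and all large $n$, a pair of size at most $\Delta(n)=\lceil B\sqrt{2^n/\psi(n)}\rceil$ produces all sign vectors except at most $2^n/20$.

Write $\Delta=\Delta(n)$. Draw $u^1,\ldots,u^\Delta,v^1,\ldots,v^\Delta\in\R^n$ with independent entries, distributed as the variable $X$ of Lemma \ref{lem:design} for the $u^i$, and as $Y$ for the $v^i$. Fix $\sigma$ whose number $p$ of entries $+1$ satisfies $|p-n/2|\leq4\sqrt n$. By Chebyshev's inequality, this excludes a fraction at most $1/64$ of the sign vectors. Let $Z$ count the triples $(i,i',h)\in[\Delta]^2\times H$ with $h(u^i,v^{i'})=\sigma$.

If $\Prob(h=1)=(1+\delta)/2$, the triple $(i,i',h)$ is counted with probability
$$\pi_h=2^{-n}(1-\delta^2)^{n/2}\Big(\frac{1+\delta}{1-\delta}\Big)^{p-n/2}.$$
By (a), $\pi_h\geq c_12^{-n}$ for an absolute constant $c_1>0$. Thus
$$\E Z\geq c_1\Delta^2|H|2^{-n}\geq c_1B^2/c_0.$$

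We bound the variance by looking at pairs of triples. Those sharing neither $i$ nor $i'$ are independent. Those sharing exactly one of these indices are both counted with probability at most $0.35^n$, by (b) and the Cauchy-Schwarz inequality in each entry. There are at most $2\Delta^3|H|^2$ such pairs. The triples $(i,i',h)$ and $(i,i',h')$ are both counted with probability
$$\pi_h\,\Prob(h'=1\mid h=1)^p\,\Prob(h'=-1\mid h=-1)^{n-p}\leq\pi_h\,e^{-n\Prob(h\neq h')/3},$$
because $p,n-p\geq n/3$. By (c), these last pairs contribute at most $c_0\E Z$. Therefore
$$\Prob(Z=0)\leq\frac{\mathrm{Var}\,Z}{(\E Z)^2}\leq\frac{c_0^2}{c_1B^2}+\frac{2\cdot1.4^n}{c_1^2\Delta}.$$
As $1.4<\sqrt2$, this is at most $1/64$ for a suitable $B$ and all large $n$. The expected fraction of sign vectors that are not produced is then at most $1/32$, which proves the claim.

\medskip\noindent\emph{Step 2: all sign vectors.} Suppose that $h(u,v)=\sigma$, and let $\sigma',\sigma''$ be sign vectors of any lengths. For all large enough $R$,
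$$h\big((u,R\sigma',0),(v,0,R\sigma'')\big)=(\sigma,\sigma',\sigma'').$$
Only finitely many rules are needed, so one $R$ serves for all of them. Hence, if a pair of size $\Delta$ produces a set $\Sigma$, then $\Sigma\times\Sigma'\times\Sigma''$ is produced by a pair of size at most $\Delta\max(|\Sigma'|,|\Sigma''|)$, for any sets $\Sigma',\Sigma''$ of sign vectors.

Let $n$ be large and $m=\lfloor n/4\rfloor$. Let $\Lambda\subset\{-1,1\}^m$ be the set missed in Step 1 for length $m$. Cut each $\sigma\in\{-1,1\}^n$ into blocks $\sigma^1,\sigma^2,\sigma^3$ of lengths $m$, $m$ and $n-2m$. The vectors with $\sigma^1\notin\Lambda$ are produced by a pair of size at most $2^{\lceil(n-m)/2\rceil}\Delta(m)$, and so are those with $\sigma^2\notin\Lambda$. The remaining ones form $\Lambda\times\Lambda\times\{-1,1\}^{n-2m}$, which is produced by a pair of size at most $|\Lambda|D(n-2m)$. Taking unions,
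$$D(n)\leq2\cdot2^{\lceil(n-m)/2\rceil}\Delta(m)+\frac{2^m}{20}D(n-2m).$$
Now $\psi(n)\leq\psi(8m)\leq100\psi(m)\leq100\psi(n-2m)$. So the quantity $\phi(n)=D(n)\sqrt{\psi(n)/2^n}$ satisfies $\phi(n)\leq O(1)+\frac12\phi(n-2m)$ for all large $n$. It is therefore bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}]
\emph{Upper bounds.} Let $p=s-1$ for $\cH^0_{d,s}$ and $p=s$ for $\cH_{d,s}$. Suppose that $n$ points are shattered. We may assume that $\lambda=n/s\geq1$. Fix $s$ coordinates containing the support of $w$. After rescaling, the weight of the first one is $-1$, $0$ or $1$, and $p$ linear parameters remain. By (F3) and (F1),
$$2^n\leq3\binom ds\sum_{i\leq p}\binom ni\leq3\Big(\frac{ed}s\Big)^s\sum_{i\leq p}\lambda^i\frac{s^i}{i!}\leq3\Big(\frac{e^2d}s\Big)^s\lambda^p.$$
Hence $n\leq sL+3.5s+p\log\lambda$. Since $\log\lambda\leq(\lambda+1)/2$, this gives first $\lambda\leq2L+8\leq10L$, and then $n\leq sL+p\log L+7s$.

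\medskip\noindent\emph{Lower bounds.} By increasing $c$, we may assume that $d/s$ exceeds any given absolute constant. Let $G=\lfloor\sqrt{d/s}\rfloor$, so that $2\log G=L-O(1)$. As $\psi$ is increasing, Lemma \ref{lem:two} gives $D(n)\leq G$ for some integer $n\geq2\log G+\log\psi(\log G)-O(1)$. Call this integer $n_0$ in the linear case and $n_1$ in the affine case. Then
$$n_0\geq L+\log L-O(1),\qquad n_1\geq L+\tfrac32\log L+\sqrt{\tfrac12\log L}-O(1).$$

We build a sample made of blocks $B_0,\ldots,B_s$. For $1\leq i<s$, let $|B_i|=n_0$, and take vectors $u^{i,j},v^{i,j}\in\R^{B_i}$, $j\in[G]$, that produce all sign vectors on $B_i$ with linear rules. Let $|B_0|=|B_s|=\lfloor\log G\rfloor$. Let $(v^{0,j})_{j\in[G]}$ list the sign vectors on $B_0$, and let $(u^{s,j})_{j\in[G]}$ list those on $B_s$, with repetitions allowed.

Index $sG^2\leq d$ of the coordinates by the triples $(i,j,j')\in[s]\times[G]^2$, and set the others to zero. On the sample, the coordinate $(i,j,j')$ takes the values $v^{i-1,j}$ on $B_{i-1}$, the values $u^{i,j'}$ on $B_i$, and $0$ elsewhere.

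Let $\sigma$ be a sign vector on the whole sample. Choose $j_1$ and $j_s'$ so that $\sigma=v^{0,j_1}$ on $B_0$ and $\sigma=u^{s,j_s'}$ on $B_s$. For $1\leq i<s$, choose $j_i'$, $j_{i+1}$ and $\theta_i>0$ so that $u^{i,j_i'}+\theta_iv^{i,j_{i+1}}$ has signs $\sigma$ on $B_i$. Give the coordinate $(i,j_i,j_i')$ the weight $w_i=\theta_1\cdots\theta_{i-1}$, so that $w_1=1$, and give all other coordinates the weight $0$. The values of $\langle w,x\rangle$ are then
$$v^{0,j_1}\ \text{on }B_0,\qquad w_i\big(u^{i,j_i'}+\theta_iv^{i,j_{i+1}}\big)\ \text{on }B_i\ \ (1\leq i<s),\qquad w_su^{s,j_s'}\ \text{on }B_s.$$
Their signs are given by $\sigma$. Thus $VC(\cH^0_{d,s})\geq2\lfloor\log G\rfloor+(s-1)n_0$, which proves \eqref{eq:lin}.

For $s\geq2$, modify the construction by taking $|B_1|=n_1$ and using affine rules on $B_1$. Each $\sigma$ now comes with a threshold $a$, taken from a finite set. As $w_1=1$, the values $\langle w,x\rangle-a$ have the required signs on $B_1$. On the other blocks, $\langle w,x\rangle$ is nonzero and has the required signs. Multiply the points of these blocks by a number so large that, for every $\sigma$, subtracting $a$ changes none of these signs. We obtain
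$$VC(\cH_{d,s})\geq2\lfloor\log G\rfloor+(s-2)n_0+n_1.$$
This proves \eqref{eq:excess}, and hence \eqref{eq:aff} for $s\geq2$. For $s=1$, the lower bound in \eqref{eq:aff} follows from $\cA_d\subset\cH_{d,1}$ and \eqref{eq:gey}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL26} S. Aaronson, L. L. Lee and J. Li (2026). Sparsity and out-of-distribution generalization. arXiv:2603.07388.

\bibitem{AG19} F. Abramovich and V. Grinshtein (2019). High-dimensional classification by sparse logistic regression. \emph{IEEE Trans. Inform. Theory} 65. arXiv:1706.08344.

\bibitem{AV19} M. E. Ahsen and M. Vidyasagar (2019). An approach to one-bit compressed sensing based on probably approximately correct learning theory. \emph{J. Mach. Learn. Res.} 20. arXiv:1710.07973.

\bibitem{Brei84} L. Breiman, J. Friedman, R. Olshen and C. Stone (1984). \emph{Classification and Regression Trees}. Wadsworth.

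\bibitem{BTK51} N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk (1951). On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde} 23.

\bibitem{CS89} K. L. Clarkson and P. W. Shor (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.

\bibitem{CEK02} J. N. Cooper, R. B. Ellis and A. B. Kahng (2002). Asymmetric binary covering codes. \emph{J. Combin. Theory Ser. A} 100.

\bibitem{DGL96} L. Devroye, L. Gy\"orfi and G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem{Gey} S. Gey (2018). Vapnik-Chervonenkis dimension of axis-parallel cuts. \emph{Comm. Statist. Theory Methods} 47. arXiv:1203.0193.

\bibitem{HLW94} D. Haussler, N. Littlestone and M. K. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115.

\bibitem{Hoe63} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

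\bibitem{KT20} I. Kov\'acs and G. T\'oth (2020). Dense point sets with many halving lines. \emph{Discrete Comput. Geom.} 64. arXiv:1704.00229.

\bibitem{KSV03} M. Krivelevich, B. Sudakov and V. H. Vu (2003). Covering codes with improved density. \emph{IEEE Trans. Inform. Theory} 49.

\bibitem{LLM20} J.-S. Leboeuf, F. LeBlanc and M. Marchand (2020). Decision trees as partitioning machines to characterize their generalization properties. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2010.07374.

\bibitem{Niv} G. Nivasch (2008). An improved, simple construction of many halving edges. In \emph{Surveys on Discrete and Computational Geometry}, Contemp. Math. 453.

\bibitem{Sauer} N. Sauer (1972). On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13.

\bibitem{Toth} G. T\'oth (2001). Point sets with many $k$-sets. \emph{Discrete Comput. Geom.} 26.

\bibitem{VC71} V. N. Vapnik and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16.

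\bibitem{WD81} R. S. Wenocur and R. M. Dudley (1981). Some special Vapnik-Chervonenkis classes. \emph{Discrete Math.} 33.

\end{thebibliography}

\end{document}
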